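# When Collapse Cancels Bias: What Online Targets Learn in Self-Predictive RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive reinforcement learning (RL) trains an encoder to predict its own next latent state. Letting gradients pass through the prediction target, known as an *online* target, is blamed for two failures: the loss is biased in stochastic environments, and the representation collapses in rank. We ask what the collapsed representation contains, and find that the second failure repairs the first. For linear encoders trained jointly with a reward or value head, we determine the asymptotics of every local minimum as the auxiliary loss weight $\varepsilon$ decreases. Under the reverse KL loss, or the $\ell_2$ loss with ridge-regularized heads, features needed at the $j$-th step of prediction have signal-to-noise ratio of order $\varepsilon^{-1/2^j}$. This *halving law* makes the encoder ill-conditioned and removes the bias in the limit. Capping the condition number brings the bias back. The law also limits the encoder to about $\log_2\log_2(1/\varepsilon)$ steps of lookahead. Finally, when variances are learned, reverse KL is the only $\alpha$-divergence that behaves this way. All others, including forward KL, stay biased at every stationary point, whatever the loss weight.

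## 1 Introduction

A good representation in RL keeps what is needed to predict future rewards and discards the rest. Ni et al. (2024) show that many methods pursue this goal through one condition, next latent state prediction (ZP). Such methods differ mainly in the ZP loss and in whether its target is online or stop-gradient.

Their analysis raises two objections to online targets. First, the sampled loss exceeds the ideal loss by a term caused by environment noise, so a self-predictive encoder need not be stationary. This is the double sampling problem (Baird, 1995). Second, online $\ell_2$ targets produce encoders of low numerical rank in their experiments. Other theory does not say what these encoders learn. It concerns stop-gradient targets (Tang et al., 2023; Voelcker et al., 2024), or online targets at zero loss in deterministic environments (Yu et al., 2025).

This paper asks **how the bias and the collapse are related**. The noise penalty of a feature is proportional to its variance, whereas a predictor can read a feature at a much smaller scale. An encoder can therefore escape the penalty by storing each feature far more faintly than the feature it helps to predict. From outside, this looks like collapse.

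Our contributions make this mechanism exact. We derive the spectrum of every local minimum, with sharp constants, and show that gradient flow finds such a spectrum from almost every initialization (Sec. 3.1). No reversibility, diagonalizability or spectral gap is assumed. We prove that the collapse is necessary (Sec. 3.2) and quantify its price (Sec. 3.3). We then classify the $\alpha$-divergences (Sec. 4) and draw practical conclusions (Sec. 5). Proofs are in Appendices A and B, and Appendix C discusses prior work.

## 2 Background

**Features and targets.** Consider a POMDP with finitely many actions and a fixed feature map $x=x(h)\in\mathbb R^n$ on histories. For each action $a$, let $\mathbb E_a$ average over a history $h$ from a fixed data distribution, the next history $h'$ under $a$, and a scalar target $y$. The target may be a reward, a return or a frozen TD target. Losses are summed over $a$, as under uniform exploration or importance weighting.

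We assume finite second moments and choose coordinates with $\mathbb Ex=0$ and $\operatorname{Cov}(x)=I$. Linear regression of $x'=x(h')$ and $y$ on $x$ gives
$$x'=A_ax+\bar x_a+\zeta_a,\qquad N_a:=\operatorname{Cov}(\zeta_a),\qquad c_a:=\mathbb E_a[yx].$$
Let $C$ have rows $c_a^\top$. **We assume throughout that $C\neq0$ and $N:=\sum_aN_a\succ0$.**

We call the environment *linear* if these regressions are the exact conditional means given $h$. Examples are finite MDPs with indicator features and linear systems with independent noise. Linearity is needed only where we say so.

**Self-predictive subspaces.** An encoder satisfies reward prediction (RP) if the latent state and action determine the expected target. It satisfies ZP if they determine the law of the next latent state, and EZP if they determine its mean. Define the Krylov flag
$$K_0=0,\qquad K_{j+1}=\operatorname{span}\{c_a\}+\sum_aA_a^\top K_j .$$
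Let $J$ be the first index with $K_J=K_{J+1}$. Put $K=K_J$, $d_j=\dim K_j$ and $d_*=d_J$.

In a linear environment, $K_j$ spans the predictions of the target over the first $j$ steps. An encoder $Wx$ satisfies RP and EZP with affine heads exactly when its row space contains $K_1$ and is invariant under every $A_a^\top$. Thus $K$ is the **minimal self-predictive subspace**. With independent noise, the encoder with row space $K$ also satisfies ZP.

**Online objectives.** We use a Gaussian encoder and a Gaussian latent model on $\mathbb R^d$:
$$\mathbb P_W(\cdot\mid h)=\mathcal N(Wx,I),\qquad \mathbb P_\theta(\cdot\mid z,a)=\mathcal N(G_az+g_a,\Sigma_a).$$
A learned, input-independent encoder covariance reduces to $I$ by a linear change of latent coordinates, which leaves the losses below unchanged. With $z\sim\mathbb P_W(\cdot\mid h)$, the objective is
$$\mathcal L_\alpha=\sum_a\mathbb E_a\Big[(w_a^\top z+b_a-y)^2+2\varepsilon\,\mathbb D_\alpha\big(\mathbb P_W(\cdot\mid h')\,\big\|\,\mathbb P_\theta(\cdot\mid z,a)\big)\Big].\tag{1}$$
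Here $\mathbb D_\alpha(p\|q)=(\int p^\alpha q^{1-\alpha}-1)/(\alpha(\alpha-1))$. The limits $\alpha=1$ and $\alpha=0$ are forward KL (FKL) and reverse KL (RKL). The second term is the practical $f$-divergence objective of Ni et al. with an online target.

For RKL, the $\Sigma_a$ decouple and are stationary only at $I$. Let $w$ have rows $w_a^\top$. Up to a constant, what remains is
$$\begin{aligned}L_\varepsilon={}&\|wW-C\|_F^2+\|w\|_F^2+\varepsilon\Big[\sum_a\big(\|G_aW-WA_a\|_F^2+\|G_a\|_F^2\big)+\operatorname{tr}(WNW^\top)\Big]\\&+\sum_a\big[(b_a-\mathbb E_ay)^2+\varepsilon\|g_a-W\bar x_a\|^2\big].\end{aligned}\tag{2}$$
The term $\operatorname{tr}(WNW^\top)$ is the double sampling bias.

Eq. (2) is also the **deterministic $\ell_2$ objective** with an online target. Add $\eta\|w\|_F^2$ to the target loss, add $\eta\sum_a\|G_a\|_F^2$ to the ZP loss, and weight the latter by $\lambda$. Writing the encoder as $\sqrt\eta\,W$ and rescaling $w$ and $g_a$ gives $L_\varepsilon$ with $\varepsilon=\lambda\eta$.

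If $N$ is singular, as for windows of past observations, an encoder penalty $\varepsilon\nu_0\|W\|_F^2$ replaces it by $N+\nu_0I$. Theorems 1 and 2 then apply.

**Measuring a representation.** Put $X=I+W^\top W$. The least mean squared error in decoding $v^\top x$ affinely from $z$ is
$$\operatorname{err}(v)=v^\top X^{-1}v .$$
So $\sum_a\operatorname{err}(c_a)$ is the RP error. In a linear environment, we measure the EZP error by the *ideal* $\ell_2$ loss in whitened latent coordinates:
$$\mathcal E=\sum_a\mathbb E\,\big\|\operatorname{Cov}(z)^{-1/2}\big(G_az+g_a-\mathbb E_a[z'\mid h]\big)\big\|^2 .$$
Rescaling latent coordinates does not change $\mathcal E$. When $G_a,g_a$ are least squares solutions,
$$\sqrt{\operatorname{err}(A_a^\top v)}\le\|v\|\sqrt{\mathcal E}+\|A_a\|\sqrt{\operatorname{err}(v)}\tag{3}$$
(Appendix A.4). Hence an encoder that fails to decode $K_2$ must violate RP or EZP.

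## 3 On Learning with Online $\ell_2$ and Reverse KL Targets

Call a parameter **stable** if the gradient of $L_\varepsilon$ vanishes there and the Hessian is positive semidefinite. Every local minimum is stable.

### 3.1 What Survives the Collapse?

A heuristic predicts the answer. Storing level $j$ of the flag with variance $s_j$ costs about $s_j$ in noise. It leaves an error of about $s_{j-1}/s_j$ in predicting level $j-1$, where $s_0=1/\varepsilon$. Balancing the two gives $s_j\approx\sqrt{s_{j-1}}$.

To state the exact law, let $\Pi_j$ be the orthogonal projector onto $K_j\cap K_{j-1}^\perp$, and let $\Pi_\infty$ project onto $K^\perp$. Write $N$ in these blocks, ordered $1,\dots,J,\infty$. Let $\hat N_j$ be the pivots of its block $LDL^\top$ factorization. Thus $\hat N_j$ is the noise covariance at level $j$ after regressing out the noise at earlier levels. Define positive definite matrices $\Lambda_j$ on the blocks by
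$$\Lambda_1\hat N_1\Lambda_1=C^\top C,\qquad \Lambda_j\hat N_j\Lambda_j=\sum_a\Pi_jA_a^\top\Lambda_{j-1}A_a\Pi_j\quad(2\le j\le J).\tag{4}$$

**Theorem 1 (The halving law).** *Fix the environment and any width $d$. For all sufficiently small $\varepsilon$, the following hold uniformly over stable points, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $W$.*

1. *The rank of $W$ is exactly $\min(d,d_*)$, and*
$$\sigma_i^2\asymp\varepsilon^{-1/2^j}\qquad\text{for }d_{j-1}<i\le\min(d,d_j).$$
2. *If $j\le J$ and $d_j\le d$, the projector onto the top $d_j$ right singular vectors is within $O(\varepsilon^{1/2^{j+1}})$ of the projector onto $K_j$.*
3. *If $d\ge d_*$, the numbers $\varepsilon^{1/2^j}\sigma_i^2$, for $d_{j-1}<i\le d_j$, converge to the eigenvalues of $\Lambda_j$ as $\varepsilon\to0$.*

*Moreover, for every $\varepsilon>0$, gradient flow on $L_\varepsilon$ converges to a stable point from almost every initialization.*

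The singular vectors are sorted by how soon they matter for the target. How predictable they are affects only the constants. A narrow encoder keeps the earliest levels, and a wide one leaves its spare dimensions exactly zero.

**Corollary 1 (The bias vanishes).** *Let $d\ge d_*$. At stable points, as $\varepsilon\to0$,*
$$\operatorname{err}(v)\asymp\varepsilon^{1/2^j}\ \text{ for fixed }v\in K_j\setminus K_{j-1},\qquad \operatorname{err}(v)\to\operatorname{dist}(v,K)^2\ \text{ for every }v.$$
*In a linear environment, $\mathcal E=O(\varepsilon^{1/2^J})$.*

At level $j$ we have $\sigma_i/\sigma_1\asymp\varepsilon^{1/4-1/2^{j+1}}$. A rank estimate with a fixed relative threshold therefore eventually reports at most $d_1$. Yet the encoder has rank $d_*$ and decodes all of $K$ with vanishing error.

This agrees with Proposition 3 of Ni et al., since the solution may be biased at each fixed $\varepsilon$. The bias disappears in the same limit in which the rank appears to collapse.

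### 3.2 Is the Collapse Necessary?

A natural response to collapse is to whiten the encoder or bound its condition number. No bound is safe, even if the overall scale stays free.

**Proposition 1 (Preventing collapse restores the bias).** *For every $\kappa\ge1$, there is a linear Gaussian environment with $n=3$ and $d_*=2$ in which the following holds. The global minimizers of $L_\varepsilon$ of width two subject to $\sigma_1\le\kappa\sigma_2$ have vanishing RP error, but $\liminf_{\varepsilon\to0}\mathcal E>0$.*

The environment contains a predictable distractor. Under the constraint, the second latent coordinate must be large, and filling it with the distractor is cheaper than filling it with a useful but noisy feature.

### 3.3 How Far Ahead Does the Encoder See?

The exponents in Theorem 1 decay quickly. The next bound shows what this costs at a fixed $\varepsilon$. Its constant does not depend on $n$, $d$ or $J$.

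**Theorem 2 (Doubly logarithmic lookahead).** *Suppose $N\succeq\nu I$ with $\nu>0$, and each of $C^\top C$, $\sum_aA_a^\top A_a$ and $N+\sum_aA_aA_a^\top$ is at most $\beta I$. For $\varepsilon\le1$, every stationary point of $L_\varepsilon$ satisfies*
$$\operatorname{err}(v)\ge\frac{\nu}{3\beta}\,\varepsilon^{1/2^j}\operatorname{dist}(v,K_{j-1})^2\qquad\text{for all }v\text{ and }j\ge1 .$$

Once $j\ge\log_2\log_2(1/\varepsilon)$, the factor $\varepsilon^{1/2^j}$ is at least $1/2$. Keeping the same accuracy one step further ahead requires squaring $\varepsilon$.

**Example.** Take a single action and a delay line with unit-variance coordinates. Let $y=x_1$ and $x_i'=x_{i+1}/\sqrt2+\zeta_i$ for $i<J$, with independent noises, and let $x_J'$ be pure noise. For $d\ge J$, Eq. (4) gives $\sigma_j^2\sim(2/\varepsilon)^{1/2^j}$ when $j<J$. At $\varepsilon=2\cdot10^{-8}$, these leading terms are $10^4$, $100$, $10$, $3.2,\dots$

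**Multi-step prediction.** Ni et al. prove that ZP is equivalent to multi-step ZP. The corresponding online *losses* are not equivalent. In a linear environment, give each action sequence of length at most $k$ its own predictor. The loss again has the form (2), and its flag is $K_1,K_{1+k},K_{1+2k},\dots$. The exponent now halves only once every $k$ steps.

## 4 Which ZP Objectives Escape the Bias?

RKL and FKL coincide when the model covariance is fixed to $I$. Learning the covariance separates them. For Gaussian features, let $V$ be the covariance of the least squares residual in predicting $Wx'$ from $z$. At a stationary latent model, the expected divergence is
$$\Psi_\alpha(V)=\frac{\det(I+\alpha V)^{(\alpha-1)/2}-1}{\alpha(\alpha-1)},\tag{5}$$
with $\Psi_0=\frac12\operatorname{tr}V$ and $\Psi_1=\frac12\log\det(I+V)$.

A trace rewards an absolute reduction in the residual of a large feature, which pays for a smaller helper feature. A determinant rewards only the relative reduction, and environment noise keeps that bounded.

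**Theorem 3 (Every other $\alpha$-divergence is myopic).** *Let $x$ and $\zeta_a$ be independent Gaussian vectors with $N_a\succ0$ for every $a$, and let $\alpha\ne0$. There is $c>0$, independent of $\varepsilon>0$ and $d$, such that:*

1. *If $\alpha>0$, every stationary point of $\mathcal L_\alpha$ satisfies $\operatorname{err}(v)\ge c\operatorname{dist}(v,K_1)^2$ for all $v$.*
2. *If $\alpha<0$, every parameter with finite loss satisfies $\operatorname{err}(v)\ge c\|v\|^2$ for all $v$.*

*For FKL, only $N_a\succ0$ is needed.*

Suppose the environment is linear and $J\ge2$, so that one-step reward features are not already self-predictive. By (3), the sum of the RP and EZP errors at these points is bounded away from zero. Neither the loss weight nor the width can repair this. Table 1 summarizes the results.

**Table 1: What does an online target learn?** The width is at least $d_*$.

| Online ZP loss | Points covered | Directions decodable as $\varepsilon\to0$ |
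|---|---|---|
| RKL, or $\ell_2$ with ridge | all stable points | exactly $K$ |
| Same, with bounded condition number | global minima | can miss $K_2$ |
| $\alpha>0$ (FKL, Hellinger, $\chi^2$) | all stationary points | at most $K_1$ |
| $\alpha<0$ | all points of finite loss | none |

## 5 Discussion

**Recommendations.** In the linear regime, the results suggest three practices for online targets.

1. **Probe before diagnosing collapse.** Small singular values can carry all the information about later rewards.
2. **Be careful with anti-collapse constraints.** In a stochastic task, they can turn a vanishing bias into a permanent one.
3. **Use $\ell_2$ or RKL with several prediction horizons.** A single horizon needs a doubly exponentially small loss weight to see far ahead.

**Limitations.** We analyze population losses, linear encoders and heads, and a fixed target. We do not treat moving TD targets or the $\ell_2$ loss without ridge, and we give no convergence rate for gradient flow. For $0<\alpha<1$ the divergence is bounded, and Theorem 3 does not cover sequences escaping to infinity. General $f$-divergences remain open. We ran no experiments, so the halving law is untested for neural encoders.

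**Conclusion.** With online $\ell_2$ or RKL targets, rank collapse is how a linear encoder avoids the double sampling bias. It keeps exactly the minimal self-predictive subspace in the limit, but resolves that subspace very slowly. Among $\alpha$-divergences with learned variances, only RKL has this property.

## Appendix A: Proofs for Section 3

### A.1 Notation and a Comparison Lemma

Assume $\varepsilon\le1$ and put $t_j=\varepsilon^{-1/2^j}$ for $j\ge0$, so that $t_j^2=t_{j-1}$. We write $P\lesssim Q$ if $P\preceq cQ$ for a constant $c$ depending only on the environment, and $P\asymp Q$ if this holds in both directions. We use the Löwner–Heinz theorem: $0\preceq P\preceq Q$ implies $P^{1/2}\preceq Q^{1/2}$. Define
$$D=\sum_{j=1}^Jt_j\Pi_j+\Pi_\infty,\qquad \Phi(Z)=I+t_0C^\top C+\sum_aA_a^\top ZA_a .$$

**Lemma 1 (Comparison).** *We have $\Phi(D)\asymp D^2$. For $Z\succ0$, the bound $Z^2\lesssim\Phi(Z)$ implies $Z^2\lesssim D^2$, and $Z^2\gtrsim\Phi(Z)$ implies $Z^2\gtrsim D^2$.*

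*Proof.* Let $P_j$ project onto $K_j$. Then
$$D\asymp I+\sum_{j=1}^Jt_jP_j,\qquad D^2\asymp I+\sum_{j=1}^Jt_{j-1}P_j .$$
Fixed positive semidefinite matrices with the same range are comparable. So $C^\top C\asymp P_1$ and $P_1+\sum_aA_a^\top P_jA_a\asymp P_{j+1}$. Since $t_j\le t_0$ and $P_{J+1}=P_J$,
$$\Phi(D)\asymp I+t_0P_1+\sum_{j=1}^Jt_jP_{j+1}\asymp D^2 .$$

Suppose $Z^2\lesssim\Phi(Z)$. Let $s\ge1$ be minimal with $Z\preceq sD$. Then $\Phi(Z)\preceq s\Phi(D)$, so $Z^2\preceq csD^2$ and hence $Z\preceq\sqrt{cs}\,D$. Minimality gives $s\le\max(1,c)$, so $Z^2\lesssim D^2$.

For the reverse bound, take $s\le1$ maximal with $Z\succeq sD$ and use $\Phi(Z)\succeq s\Phi(D)$ in the same way. ∎

### A.2 First- and Second-Order Conditions

For fixed $W$, the loss (2) is a strictly convex quadratic in the other parameters. Put $Y=W^\top W=X-I$. Eliminating those parameters gives $\varepsilon\,\ell(Y)$, where
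$$\ell(Y)=\operatorname{tr}(TX^{-1})+\operatorname{tr}(NY),\qquad T=t_0C^\top C+\sum_aA_a^\top YA_a .$$
The minimizing parameters depend smoothly on $W$. By the chain rule, a stationary or stable point of $L_\varepsilon$ gives a point of the same kind for $W\mapsto\ell(W^\top W)$.

The gradient of $\ell$ is
$$\Gamma=S-X^{-1}TX^{-1},\qquad S=N+\sum_aA_aX^{-1}A_a^\top .$$
Since $N\preceq S\preceq N+\sum_aA_aA_a^\top$, we have $S\asymp I$. Stationarity means $W\Gamma=0$, which implies $X\Gamma=\Gamma=\Gamma X$. Therefore
$$XSX=T+\Gamma,\qquad \Gamma\preceq S.\tag{6}$$
It follows that $X^2\lesssim\Phi(X)$. By Lemma 1, every stationary point satisfies
$$X^2\lesssim D^2.\tag{7}$$

**Lemma 2 (Stability gives the reverse bound).** *At a stable point, let $\rho=\lambda_{\min}(WW^\top)$ and let $\Pi_{\ker}$ project onto $\ker W$. Then $Z=X+\rho\Pi_{\ker}$ satisfies $Z^2\gtrsim D^2$.*

*Proof.* Let $q$ be a unit eigenvector of $WW^\top$ for $\rho$, and put $p=W^\top q$. Then $\|p\|^2=\rho$, $Xp=(1+\rho)p$ and $\Gamma p=0$.

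Take a unit vector $u\in\ker W$, if there is one. It satisfies $Xu=u$ and $u\perp p$. Replacing $W$ by $W+squ^\top$ changes $Y$ by $s\Delta+s^2uu^\top$, where $\Delta=pu^\top+up^\top$. The coefficient of $s^2$ in $\ell$ is
$$u^\top\Gamma u+\operatorname{tr}(TX^{-1}\Delta X^{-1}\Delta X^{-1})-\sum_a\operatorname{tr}(A_a^\top\Delta A_aX^{-1}\Delta X^{-1}).$$
Direct calculation gives
$$X^{-1}\Delta X^{-1}=\frac{\Delta}{1+\rho},\qquad X^{-1}\Delta X^{-1}\Delta X^{-1}=\frac{pp^\top}{(1+\rho)^2}+\frac{\rho\,uu^\top}{1+\rho}.$$
Also $u^\top\Gamma u=u^\top Su-u^\top Tu$, and $\Gamma p=0$ gives $p^\top Tp=(1+\rho)^2p^\top Sp$. Stability thus implies
$$0\le u^\top Su+p^\top Sp-\frac{u^\top Tu+\sum_a\operatorname{tr}(A_a^\top\Delta A_a\Delta)}{1+\rho}.$$
Since $\|\Delta\|_F^2=2\rho$, we obtain $u^\top Tu\lesssim(1+\rho)^2$.

The matrix $\Gamma$ is supported on $\ker W$, so $-\Gamma\preceq\Pi_{\ker}T\Pi_{\ker}\lesssim(1+\rho)^2I$. By construction, $Z^2\succeq X^2$ and $Z\succeq(1+\rho)I$. Hence (6) gives $T\lesssim Z^2$, and
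$$\Phi(Z)=I+T+\sum_aA_a^\top(I+\rho\Pi_{\ker})A_a\lesssim Z^2 .$$
Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1: orders of magnitude.** The matrices $Z$ and $X$ share their top $\min(d,n)$ eigenvalues. Indeed, either $\rho=0$ and $Z=X$, or $W$ has rank $d$ and $Z$ only raises the trailing eigenvalues to $1+\sigma_d^2$.

By (7) and Lemma 2, $1+\sigma_i^2\asymp\lambda_i(D)$ for $i\le\min(d,n)$, with eigenvalues in decreasing order. This proves part 1, except for the upper bound on the rank when $d>d_*$.

**Step 2: singular vectors.** Let $j\le J$ with $d_j\le d$, and let $E_j$ project onto the top $d_j$ eigenvectors of $X$. For a unit vector $u\perp K_j$, Step 1 and (7) give
$$t_j\|E_ju\|\lesssim\|Xu\|\lesssim\|Du\|\le t_{j+1}.$$
The projectors $E_j$ and $P_j$ have equal rank. Therefore $\|E_j-P_j\|=\|E_j(I-P_j)\|\lesssim t_{j+1}/t_j$, which proves part 2.

**Step 3: compactness.** From now on, let $d\ge d_*$. Step 1 and $X\succeq I$ give $\det X\gtrsim\det D$. By (7), $XD^{-1}$ is bounded, so its inverse is bounded too. In particular, $X\asymp D$.

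Next, $T\preceq\Phi(X)\lesssim D^2$, so (6) shows that $D^{-1}\Gamma D^{-1}$ is bounded. Hence
$$\Gamma=(X^{-1}D)(D^{-1}\Gamma D^{-1})(DX^{-1})$$
is bounded.

Take any sequence of stable points with $\varepsilon\to0$. Pass to a subsequence on which $XD^{-1}\to\Lambda$ and $\Gamma\to\bar\Gamma$. Use blocks indexed by $1,\dots,J,\infty$, and put $t_\infty=1$.

Boundedness of $XD^{-1}$ and symmetry of $X$ give $X_{ij}=O(\min(t_i,t_j))$. So $\Lambda$ is invertible and block upper triangular. Its diagonal blocks, which we call $\Lambda_j$, are positive definite, and $\Lambda_\infty\succeq I$. Moreover,
$$D^{-1/2}XD^{-1/2}\to\operatorname{diag}(\Lambda_j),\qquad X^{-1}=D^{-1}(XD^{-1})^{-1}\to\operatorname{diag}(0,\dots,0,\Lambda_\infty^{-1}).\tag{8}$$
Put $\bar Y=\Lambda_\infty-I$. Passing to the limit in $\Gamma=X^{-1}\Gamma$ shows that $\bar\Gamma$ is supported on $K^\perp$ and $\bar Y\bar\Gamma=0$.

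**Step 4: the limiting equation.** By the definition of the flag, $\Pi_iA_a\Pi_j=0$ whenever $j>i+1$. Also $A_aK^\perp\subseteq K^\perp$. Let $B_a=\Pi_\infty A_a\Pi_\infty$.

Block $(i,j)$ of $D^{1/2}A_aD^{-1}$ carries the factor $\sqrt{t_i}/t_j$. For $j\le J$, this factor equals one if $i=j-1$ and tends to zero if $i\ge j$. Thus
$$D^{1/2}A_aD^{-1}\to\sum_{j=2}^J\Pi_{j-1}A_a\Pi_j+B_a .$$
Furthermore, $t_0D^{-1}C^\top CD^{-1}=C^\top C$ and $A_aD^{-1}\to B_a$. Multiply (6) by $D^{-1}$ on both sides and use (8). The limit is
$$\Lambda^\top\bar S\Lambda=\operatorname{diag}(R_1,\dots,R_J,R_\infty),\qquad \bar S=N+\sum_aB_a\Lambda_\infty^{-1}B_a^\top .$$
Here $R_1,\dots,R_J$ are the right-hand sides of (4), and $R_\infty=\sum_aB_a^\top\bar YB_a+\bar\Gamma$.

Write $\Lambda=U\operatorname{diag}(\Lambda_j)$ with $U$ unit block upper triangular. Then $U^\top\bar SU=\operatorname{diag}(\Lambda_j^{-1}R_j\Lambda_j^{-1})$, so these blocks are the $LDL^\top$ pivots of $\bar S$. Since $\bar S$ differs from $N$ only in the last diagonal block, we obtain (4) and
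$$\Lambda_\infty\Big(\hat N_\infty+\sum_aB_a\Lambda_\infty^{-1}B_a^\top\Big)\Lambda_\infty=\sum_aB_a^\top\bar YB_a+\bar\Gamma.\tag{9}$$

Each equation $\Lambda_j\hat N_j\Lambda_j=R_j$ has a unique positive definite solution, because it prescribes the square of $\hat N_j^{1/2}\Lambda_j\hat N_j^{1/2}$. So the limits $\Lambda_1,\dots,\Lambda_J$ do not depend on the subsequence. By (8), $X$ lies between $(1\pm o(1))\operatorname{diag}(t_j\Lambda_j)$. This proves part 3.

**Step 5: exact rank.** If $K=\mathbb R^n$, there is nothing to prove. Otherwise, multiply (9) by $\Lambda_\infty^{-1}\bar Y\Lambda_\infty^{-1}$ and take traces. Use $\bar Y\bar\Gamma=0$ and $\Lambda_\infty^{-1}-\Lambda_\infty^{-1}\bar Y\Lambda_\infty^{-1}=\Lambda_\infty^{-2}$ to get
$$\operatorname{tr}(\bar Y\hat N_\infty)+\sum_a\operatorname{tr}(B_a^\top\bar YB_a\Lambda_\infty^{-2})=0 .$$
All terms are nonnegative and $\hat N_\infty\succ0$, so $\bar Y=0$.

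Now (9) reads $\bar\Gamma=\hat N_\infty+\sum_aB_aB_a^\top$, which is positive definite on $K^\perp$. Eventually $\operatorname{rank}\Gamma\ge n-d_*$, and then $W\Gamma=0$ gives $\operatorname{rank}W\le d_*$. The sequence was arbitrary, so this holds at every stable point for all small $\varepsilon$.

**Step 6: gradient flow.** For any $\varepsilon>0$, the loss (2) is a polynomial, and it is coercive because $N\succ0$. Its gradient trajectories are therefore bounded. Bounded gradient trajectories of real analytic functions converge to stationary points (Łojasiewicz, 1984).

We use the following result of Lee et al. (2019). For a $C^1$ map with everywhere invertible derivative, only a null set of points can converge under iteration to fixed points at which the derivative has an eigenvalue of modulus greater than one.

Apply it to the time-one map of the flow. At a stationary point, the derivative of this map is $\exp(-\nabla^2L_\varepsilon)$. It has such an eigenvalue unless the point is stable. ∎

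### A.4 Proof of Eq. (3) and Corollary 1

Put $F=I-X^{-1}=W^\top(I+WW^\top)^{-1}W$. The least squares residual of $x$ given $z$ has covariance $X^{-1}$. Hence, with a least squares latent model in a linear environment,
$$\mathcal E=\sum_a\operatorname{tr}(FA_aX^{-1}A_a^\top).$$
Split $v=Fv+X^{-1}v$. We have $\|X^{-1/2}A_a^\top Fv\|\le\sqrt{\mathcal E}\,\|v\|$ and $\|X^{-1/2}A_a^\top X^{-1}v\|\le\|A_a\|\sqrt{\operatorname{err}(v)}$. The triangle inequality gives (3).

For the corollary, Step 3 gives $X^{-1}\asymp D^{-1}$. Step 5 and (8) give $X^{-1}\to\Pi_\infty$. These imply both claims about $\operatorname{err}$.

Finally, $X^{-1}\lesssim t_J^{-1}I+\Pi_\infty$ and $A_a\Pi_\infty=\Pi_\infty A_a\Pi_\infty$. Since $W$ has rank $d_*$, we also have $F\preceq E_J$. By Step 2,
$$\mathcal E\lesssim t_J^{-1}+\|E_J\Pi_\infty\|^2\lesssim t_J^{-1}.\qquad∎$$

### A.5 Proof of Proposition 1

Take a single action, $x\sim\mathcal N(0,I_3)$, $y=x_1$ and $\gamma=1/(4\kappa)$. Let
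$$x_1'=\gamma x_2+\zeta_1,\qquad x_2'=\zeta_2,\qquad x_3'=x_3/2+\zeta_3,$$
with independent Gaussian noise of covariance $N=\operatorname{diag}(1-\gamma^2,1,3/4)$. Then $K=\operatorname{span}(e_1,e_2)$. Constrained minimizers exist because the constraint is closed and the loss is coercive.

The feasible choice $Y=\operatorname{diag}(s,0,s/\kappa^2)$ has
$$\ell\le\frac{t_0}{s}+s\Big(1+\frac{3}{4\kappa^2}\Big)+\frac14 .$$
Optimizing over $s$, every minimizer satisfies
$$\ell\le2t_1\sqrt{1+3/(4\kappa^2)}+1/4.\tag{10}$$
Since $\ell\ge t_0\operatorname{err}(e_1)$, the RP error vanishes.

Suppose $\operatorname{err}(e_2)\to0$ along a sequence of minimizers. As $X^{-1}\succeq\Pi_{\ker}$, the distance from $e_2$ to the row space of $W$ tends to zero. Hence
$$Y_{22}\ge(1-o(1))\sigma_2^2\ge(1-o(1))Y_{11}/\kappa^2 .$$
Using $\operatorname{err}(e_1)\ge1/(1+Y_{11})$, we get
$$\ell\ge\frac{t_0}{1+Y_{11}}+rY_{11}\ge2t_1\sqrt r-r,\qquad r=1+\frac{15}{16\kappa^2}-o(1).$$
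This contradicts (10). So $\liminf\operatorname{err}(e_2)>0$, and (3) with $v=e_1$ gives $\liminf\mathcal E>0$. ∎

### A.6 Proof of Theorem 2

We may assume $K_{j-1}\ne\mathbb R^n$. For $i\le j$, let $M_i\ge1$ be the maximum of $u^\top Xu$ over unit vectors $u\perp K_{i-1}$. Put $k=3\beta/\nu\ge3$. By (6), every unit vector satisfies
$$\nu(u^\top Xu)^2\le u^\top XSXu\le u^\top Tu+\beta .$$

For $i=1$, this gives $M_1^2\le\frac k3(t_1^2+M_1+1)$. If $M_1\ge t_1$, the right-hand side is at most $kt_1M_1$. So in every case $M_1\le kt_1$.

For $i\ge2$, a vector $u\perp K_{i-1}$ satisfies $Cu=0$ and $A_au\perp K_{i-2}$. Therefore $M_i^2\le\frac k3(M_{i-1}+1)\le kM_{i-1}$. Induction gives $M_j\le kt_j$.

If $v\notin K_{j-1}$, let $u$ be its normalized component orthogonal to $K_{j-1}$. By Cauchy–Schwarz,
$$\operatorname{dist}(v,K_{j-1})^2=(u^\top v)^2\le(u^\top Xu)\operatorname{err}(v)\le kt_j\operatorname{err}(v).\qquad∎$$

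## Appendix B: Proof of Theorem 3

Constants may now depend on $\alpha$, and $\varepsilon>0$ is arbitrary.

**The latent model.** Fix $a$. Let $m=Wx'-G_az-g_a$ have mean $\mu$ and covariance $V$. If $G_a^*$ is the least squares coefficient, then
$$V=WS_aW^\top+(G_a-G_a^*)\operatorname{Cov}(z)(G_a-G_a^*)^\top,\qquad S_a=N_a+A_aX^{-1}A_a^\top\asymp I .$$

For $\alpha\notin\{0,1\}$, the vector $m$ is Gaussian. Integrating first over the latent variable and then over $m$ gives
$$\mathbb E_a\int\mathbb P_W^\alpha\,\mathbb P_\theta^{1-\alpha}=\frac{(\det\Sigma_a)^{\alpha/2}}{(\det M)^{1/2}}\exp\Big(-\frac{\alpha(1-\alpha)}2\mu^\top M^{-1}\mu\Big),$$
where $M=\alpha\Sigma_a+(1-\alpha)(I+\alpha V)$. The expectation is finite exactly when $M\succ0$.

If $\alpha<0$, finiteness forces $I+\alpha V\succ0$. Since $V\succeq WN_aW^\top$, this bounds $\|W\|$ by a constant and proves part 2.

Now let $\alpha>0$. Stationarity in $g_a$, $G_a$ and $\Sigma_a$ gives, in turn, $\mu=0$, $G_a=G_a^*$ and $\Sigma_a=M$. The last equation says $\Sigma_a=I+\alpha V$. Substitution yields (5).

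For $\alpha=1$, twice the expected divergence is
$$\operatorname{tr}\big(\Sigma_a^{-1}(I+V+\mu\mu^\top)\big)-d+\log\det\Sigma_a .$$
This gives the same conclusions using only second moments.

**The encoder.** The stationary heads and latent model are unique smooth functions of $W$. So $W$ is stationary for
$$t_0\operatorname{tr}(CX^{-1}C^\top)+2\sum_a\Psi_\alpha(WS_aW^\top).$$
This is a function of $Y$, because $\det(I+\alpha WS_aW^\top)=\det(I+\alpha S_aY)$. Put
$$\omega_a=\det(I+\alpha S_aY)^{(\alpha-1)/2},\qquad H_a=Y(I+\alpha S_aY)^{-1}.$$
Conjugating by $S_a^{1/2}$ shows that $0\preceq H_a\preceq(\alpha S_a)^{-1}\lesssim I$. The gradient in $Y$ is
$$\Gamma=\sum_a\omega_a(S_a^{-1}+\alpha Y)^{-1}-X^{-1}\Big(t_0C^\top C+\sum_a\omega_aA_a^\top H_aA_a\Big)X^{-1}.$$

As before, $W\Gamma=0$ implies $X\Gamma X=\Gamma$. Also $\Gamma\preceq\sum_a\omega_aS_a$. With $\omega=\sum_a\omega_a$, we obtain
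$$\sum_a\omega_aX(S_a^{-1}+\alpha Y)^{-1}X\lesssim t_0C^\top C+\omega I .$$
Since $S_a^{-1}+\alpha Y\lesssim X$, the left-hand side is at least a constant times $\omega X$. Thus $u^\top Xu\lesssim1$ for every unit vector $u\perp K_1$, uniformly in $\varepsilon$ and $d$. The Cauchy–Schwarz step of Appendix A.6 proves part 1. ∎

## Appendix C: Relation to Prior Works

**Online targets.** Ni et al. (2024) supply the objectives, the bias bounds and the empirical collapse that prompted our question. The closest theorem is due to Yu et al. (2025). They allow nonlinear networks and show that zero loss in a deterministic MDP keeps non-bisimilar observations apart. Their guarantee assumes successful optimization and does not say what is discarded. In the linear class, we handle stochastic environments, where zero loss is impossible, and determine both what is kept and at what scale.

**Stop-gradient targets.** Tang et al. (2023) relate the learned features to eigenvectors of symmetric transition matrices. Voelcker et al. (2024) show that a useful critical point exists when a TD loss is added, assuming real diagonalizable transitions, and leave its stability open. Those dynamics omit the noise gradient that produces the halving law.

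**Normalized encoders.** Sobal et al. (2022) and Liu (2026) show that latent prediction can prefer predictable but irrelevant features. Proposition 1 uses the same effect. Zhang et al. (2026) identify the state at global minima under a Gaussian constraint and a margin condition. Theorem 1 needs no margin between relevant features and distractors.

**Krylov features.** The subspace $K$ is classical, as the orthogonal complement of the unobservable subspace. Krylov bases in RL are due to Petrik (2007) and Parr et al. (2008), and Lehnert and Littman (2020) study linear reward-predictive representations. Tian et al. (2023) recover latent states by regressing multi-step costs. Here the flag emerges from a single one-step loss.

**Techniques.** The equivalence of input noise and ridge is standard (Bishop, 1995). Eq. (6) resembles the equations for norm-balanced realizations (Helmke and Moore, 1994). Lemma 1 adapts the Thompson metric contraction argument (Lee and Lim, 2008). Lemma 2 extends the usual test for rank-deficient factorizations (Journée et al., 2010) to factors of full rank. Eq. (5) is a form of the Gaussian formula for Sibson's $\alpha$-mutual information (Verdú, 2015).
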